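# The depth of SCC-recursion in finitary argumentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews and San Mauro introduced two stage-based semantics for infinite argumentation frameworks (AFs). The first, *stg1.5*, decomposes a framework into strongly connected components once. The second, *tfstg2*, repeats the decomposition until it stabilizes. Every finitary AF has a *stg1.5* extension, but some have no *tfstg2* extension. We ask how many rounds of decomposition are compatible with existence, and show that the answer is two.

More precisely, the semantics with $\alpha$ rounds has an extension on every finitary AF if and only if $\alpha\le2$, and it is directional on finitary AFs if and only if $\alpha\in\{1,2\}$. The proof for two rounds combines compactness with Baire category. A single AF of bounded degree, which uses self-attacks, has no extension for any $\alpha\ge3$. On computably finitary AFs, deciding existence is $\Sigma^1_1$-complete for each computable $\alpha\ge3$, and $\Sigma^1_2$-complete for *tfstg2*.

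**Keywords:** infinite argumentation · SCC-recursiveness · stage semantics · Baire category

## 1 Introduction

In Dung's model of argumentation [8], a debate is a directed graph, called an *argumentation framework* (AF), whose vertices are arguments and whose edges are attacks. A *semantics* specifies which sets of arguments may be accepted together. Many semantics follow the SCC-recursive schema of Baroni, Giacomin, and Guida [5]. One splits the graph into strongly connected components (SCCs), deletes from each component the arguments defeated from outside it, and repeats on what remains. A base semantics is applied once nothing splits further. When the base is the stage semantics, the result is the *stg2* semantics of Dvořák and Gaggl [9].

Infinite AFs arise as soon as arguments are generated by rules. Among them, the *finitary* ones, in which every argument has finitely many attackers, retain much of the finite theory. For instance, they always have stage extensions [6,7]. Baumann and Spanring conjectured the same for *stg2* [6], and later found that the recursion defining *stg2* need not terminate [7].

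Andrews and San Mauro [1] gave two repairs. Their semantics *tfstg2* continues the recursion through the ordinals, while *stg1.5* stops it after one round. They proved that *stg1.5* satisfies existence and directionality on finitary AFs, and that *tfstg2* satisfies neither. Their counterexample for *tfstg2* relies on arbitrarily long chains of deletions, which suggests that unbounded recursion is to blame. Stopping after one round also has a price: *stg1.5* can reject an argument whose only attacker is defeated by an unattacked argument.

In this paper, we ask *how many rounds of SCC-recursion a finitary framework can afford*. We define a semantics $\mathit{stg}^{[\alpha]}$ for each number of rounds $\alpha$, and determine for which $\alpha$ it satisfies existence and directionality on finitary AFs (Table 1). Unbounded recursion is not needed for failure: three rounds already destroy both properties, even at bounded degree (Theorem 2). Two rounds preserve both, on finitary AFs of any cardinality (Theorem 3), and they remove the defect of *stg1.5* just mentioned. We also classify the existence problem beyond the threshold (Theorem 4), in the setting of computably finitary AFs introduced in [2]. The complexity studies [2,13] of that setting do not cover *tfstg2*.

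Two of our ingredients come from earlier work. Lexicographic maximization of ranges is used in [1, Appendix D] for *stg1.5*, and our counterexample simulates a form of Yablo's paradox [14]. The second round requires a further idea, since a single propositional theory cannot in general supply the extensions that directionality demands (Proposition 2). We guess the components of the second round, show that any sequence of guesses can be respected, and then choose the guesses generically.

## 2 Background

### 2.1 Logic background

We work in ZFC. The power set $2^X$ carries the product topology. It is compact, and it is metrizable when $X$ is countable. A set is *comeager* if its complement is covered by countably many closed nowhere dense sets. We use two facts about non-empty compact metrizable spaces [11, §8]:

- **Baire's theorem.** A countable intersection of comeager sets is non-empty.
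- **The Kuratowski–Ulam theorem.** If $G\subseteq Z\times P$ is Borel and $\{p:(z,p)\in G\}$ is comeager in $P$ for every $z\in Z$, then $G$ is comeager in $Z\times P$.

For the analytical hierarchy, see [12]. We write $z{\restriction}k$ for the first $k$ entries of a sequence $z$, and $\tau^\frown k$ for the string $\tau$ followed by $k$.

### 2.2 Argumentation theoretic background

An AF $\mathcal F$ consists of a set $A_{\mathcal F}$ and an attack relation $\rightarrowtail$ on it. As in [1], self-attacks are allowed. We call an argument *ordinary* if it does not attack itself. The subframework induced on $X$ is $\mathcal F{\restriction}X$, and $\operatorname{SCC}(\mathcal F)$ is the set of strongly connected components of $\mathcal F$.

For $S\subseteq A_{\mathcal F}$, let $S^+$ be the set of arguments attacked by $S$, and $S^-$ the set of arguments attacking $S$. The *range* of $S$ is $S^\oplus=S\cup S^+$. We also put
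$$f_{\mathcal F}(S)=\{a:\{a\}^-\subseteq S^+\},\qquad D_S(X)=X\cap(S\setminus X)^+.$$

The set $S$ is *conflict-free* if $S\cap S^+=\emptyset$. A *naive* extension is a maximal conflict-free set. A *stage* extension is a conflict-free set whose range is maximal among the ranges of conflict-free sets. Stage extensions are naive.

A conflict-free $S$ is a *stg1.5* extension if $S\cap X$ is a stage extension of $\mathcal F{\restriction}(X\setminus D_S(X))$ for every $X\in\operatorname{SCC}(\mathcal F)$.

A set $U$ is *unattacked* if $U^-\subseteq U$. Such a set is a union of SCCs. In a finitary AF, every argument lies in a countable unattacked set, namely the set of arguments with a path to it.

## 3 SCC-recursiveness of prescribed depth

We use the transfinite components of [1, Definition 5], and also record the sets from which they are formed.

**Definition 1.** Let $S$ be conflict-free in $\mathcal F$ and let $a\in A_{\mathcal F}$. Define:

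- $N^0_S(a)=A_{\mathcal F}$;
- $C^\alpha_S(a)$ is the SCC of $a$ in $\mathcal F{\restriction}N^\alpha_S(a)$, or $\emptyset$ if $a\notin N^\alpha_S(a)$;
- $N^{\alpha+1}_S(a)=C^\alpha_S(a)\setminus D_S(C^\alpha_S(a))$;
- $N^\lambda_S(a)=\bigcap_{\alpha<\lambda}N^\alpha_S(a)$ for limit $\lambda$.

The sets $N^\alpha_S(a)$ decrease, and $N^\infty_S(a)$ denotes their eventual value. A *depth* is an ordinal or $\infty$, with $\infty$ above all ordinals. The *$\alpha$-regions* of $S$ are the non-empty sets of the form $N^\alpha_S(a)$.

**Definition 2.** For a depth $\alpha$, let $S\in\mathit{stg}^{[\alpha]}(\mathcal F)$ iff $S$ is conflict-free and $S\cap N$ is a stage extension of $\mathcal F{\restriction}N$ for every $\alpha$-region $N$ of $S$.

Thus $\mathit{stg}^{[0]}$ is the stage semantics, $\mathit{stg}^{[1]}$ is *stg1.5*, and $\mathit{stg}^{[\infty]}$ is *tfstg2*.

Given $S$, call a non-empty set $C$ *sealed* if $\mathcal F{\restriction}C$ is strongly connected and $D_S(C)=\emptyset$.

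**Lemma 1.** *Let $S$ be conflict-free and let $\alpha\ge1$ be a depth.*

1. *Distinct $\alpha$-regions are disjoint, and an argument in no $\alpha$-region is attacked by $S$.*
2. *Each $\alpha$-region lies in some $X\in\operatorname{SCC}(\mathcal F)$. The $\alpha$-regions inside $X$ are determined by $\mathcal F{\restriction}X$, $S\cap X$, and $D_S(X)$.*
3. *If $C^\beta_S(a)$ is sealed and $\beta<\alpha$, then it is an $\alpha$-region.*
4. *Every $\infty$-region is sealed, and every sealed set lies in an $\infty$-region.*

*Proof.* (1) By induction on $\beta$, if $b\in N^\beta_S(a)$ then $N^\beta_S(b)=N^\beta_S(a)$. An argument $a$ can leave its own set only by belonging to some $D_S(C^\beta_S(a))$.

(2) For $a\in X$ we have $N^1_S(a)=X\setminus D_S(X)$, and $D_S(C)=D_{S\cap X}(C)$ for every subset $C$ of this set.

(3) Neither deletion nor splitting changes a sealed component.

(4) A non-empty set unchanged by both operations is sealed. Conversely, let $C$ be sealed and $a\in C$. If $C\subseteq N^\beta_S(a)$, then $C\subseteq C^\beta_S(a)$. All members of $S$ attacking $C$ lie in $C$, so $C\subseteq N^{\beta+1}_S(a)$. By induction, $C\subseteq N^\infty_S(a)$. ∎

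For fixed $\alpha\ge1$, we say that a conflict-free $S$ is *correct on* $X\in\operatorname{SCC}(\mathcal F)$ if the condition of Definition 2 holds for the regions inside $X$. A region containing no ordinary argument imposes no condition. If $X=\{a\}$ with $a$ ordinary, correctness says that $a\in S$ iff $a\notin S^+$.

The following example shows that changing the depth can replace every extension of a finite AF.

**Example 1.** The *switch* $\Gamma$ has ordinary arguments $u_i,x_i$ and self-attacking arguments $s_i,m_i,r_i$, for $i\in\{0,1\}$. Its other attacks are, for each $i$:

- $u_i\rightarrowtail u_{1-i}$ and $x_i\rightarrowtail x_{1-i}$;
- $u_i\rightarrowtail s_i$ and $x_i\rightarrowtail s_i$;
- $x_i\rightarrowtail m_i\rightarrowtail r_i\rightarrowtail x_i$;
- each of $x_0$, $x_1$, $u_{1-i}$ attacks $r_i$.

The naive extensions are the four sets $\{u_i,x_j\}$. Call such a set *parallel* if $i=j$ and *crossed* otherwise. Its range is
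$$\{u_0,u_1,x_0,x_1,r_0,r_1\}\cup\{m_j,s_i,s_j\}.$$
Hence the stage extensions are exactly the crossed sets.

The SCCs of $\Gamma$ are $\{u_0,u_1\}$, $M=\{x_0,x_1,m_0,m_1,r_0,r_1\}$, $\{s_0\}$, and $\{s_1\}$. At any positive depth, an extension $S$ contains exactly one $u_i$, and then $D_S(M)=\{r_{1-i}\}$. After this deletion, the component of $x_0$ is
$$M_i=\{x_0,x_1,m_i,r_i\}.$$
It is sealed, and its only stage extension is $\{x_i\}$. So at every depth $\alpha\ge2$, the extensions are exactly the parallel sets.

## 4 Properties of the semantics

We use the finitary forms, taken from [1], of existence and of Baroni and Giacomin's directionality criterion [4].

**Definition 3.** A semantics $\sigma$ satisfies:

- **finitary existence** if $\sigma(\mathcal F)\ne\emptyset$ for every finitary $\mathcal F$;
- **finitary directionality** if $\sigma(\mathcal F{\restriction}U)=\{S\cap U:S\in\sigma(\mathcal F)\}$ for every finitary $\mathcal F$ and every unattacked $U$.

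An AF on $\mathbb N$ is *computably finitary* if an algorithm returns the complete finite list of attackers of each argument [2]. The problem $\mathrm{Exist}_\sigma$ asks, given an index for such an algorithm, whether the AF has a $\sigma$-extension.

| Depth $\alpha$ | $0$ (stage) | $1$ (*stg1.5*) | $2$ | ordinal $\ge3$ | $\infty$ (*tfstg2*) |
|---|---|---|---|---|---|
| Finitary existence | Y | Y | Y† | N† | N |
| Finitary directionality | N | Y | Y† | N† | N |
| Extensions contain $f_{\mathcal F}(f_{\mathcal F}(\emptyset))$ | N | N | Y† | Y† | Y |
| $\mathrm{Exist}$ | trivial | trivial | trivial† | $\Sigma^1_1$-complete† | $\Sigma^1_2$-complete† |

**Table 1.** Properties of $\mathit{stg}^{[\alpha]}$. Entries marked † are new; for the others, see [1] and the examples below. The $\Sigma^1_1$ entry assumes that $\alpha$ is computable.

**Proposition 1.** *At every depth, all extensions are naive. At depths $\alpha\ge2$, they contain $f_{\mathcal F}(f_{\mathcal F}(\emptyset))$.*

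*Proof.* Let $S$ be an extension. An argument in no region is attacked by $S$, and $S$ is naive within each region. So $S$ is naive.

Now let $\alpha\ge2$. Arguments without attackers form singleton SCCs, so they belong to $S$. Let $a\in f_{\mathcal F}(f_{\mathcal F}(\emptyset))$. Each attacker of $a$ is attacked by such an argument, so it lies outside $S$ and is deleted in the first round. Consequently $a$ is never deleted, $a$ is ordinary, and $C^1_S(a)=\{a\}$. Thus $\{a\}$ is an $\alpha$-region and $a\in S$. ∎

The second assertion fails at depth $1$, by an example in [1, Appendix C]. Let $a\rightarrowtail b_0\rightarrowtail b_1\rightarrowtail b_2\rightarrowtail b_3\rightarrowtail b_0$, with $b_3$ self-attacking. Then $\{a,b_2\}$ is a *stg1.5* extension omitting $b_1$.

At depth $0$, consider $a\rightarrowtail b\rightarrowtail c$ with $c$ self-attacking. The stage extension $\{b\}$ violates both that assertion and directionality.

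## 5 The finitary case

Our main result is the following.

**Theorem 1.** *The semantics $\mathit{stg}^{[\alpha]}$ satisfies finitary existence iff $\alpha\le2$. It satisfies finitary directionality iff $\alpha\in\{1,2\}$.*

Finitary existence at depth $0$ is due to Baumann and Spanring [6,7], and we have just seen that directionality fails there. Both properties hold at depth $1$ by [1, Theorems 5 and 6]. Theorems 2 and 3 below cover the remaining depths.

### 5.1 Three rounds are too many

We use the first round to decide whether a copy of the switch is evaluated in one piece.

A *ladder* from a set $H$ to an argument $t$, with *rungs* $w_0,w_1,\dots$, consists of new self-attacking arguments $g_k,h_k$, for $k\in\mathbb N$, and the following attacks:

- every member of $H$ attacks $g_0$, and $h_0\rightarrowtail t$;
- $g_k\rightarrowtail g_{k+1}$ and $h_{k+1}\rightarrowtail h_k$;
- $g_k\rightarrowtail w_k\rightarrowtail h_k$.

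After some rungs are deleted, the ladder provides a path from $H$ to $t$ iff at least one rung remains.

A *block* is a copy of $\Gamma$ together with a ladder from $\{s_0,s_1\}$ to $u_0$, whose rungs are new self-attacking arguments. A block is strongly connected. We call $S$ crossed or parallel on the block when $S\cap\Gamma$ is.

**Lemma 2.** *Suppose that a block $B$ is an SCC of $\mathcal F$, and that attacks from outside $B$ reach only its rungs. Let $S$ be conflict-free and $\alpha\ge3$.*

1. *If some rung is not attacked by $S$, then $S$ is correct on $B$ iff it is crossed on $B$.*
2. *If every rung is attacked by $S$, then $S$ is correct on $B$ iff it is parallel on $B$.*

*Proof.* We have $S\cap B\subseteq\Gamma$, and $D_S(B)$ is the set of rungs attacked by $S$.

(1) The component $C=C^1_S(u_0)$ contains $\Gamma$. It contains $S\cap B$ and avoids $D_S(B)$, so it is sealed. It is therefore the only $\alpha$-region in $B$ with ordinary arguments. Those arguments attack nothing in $C\setminus\Gamma$, so $\mathcal F{\restriction}C$ has the same stage extensions as $\Gamma$. These are the crossed sets.

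(2) Once the rungs are deleted, no path leaves $\Gamma$ and returns to it. Hence $C^1_S(u_0)=\{u_0,u_1\}$ and $C^1_S(x_0)=M$. The first of these is sealed, and its condition says that $S$ contains exactly one $u_i$. Given this, $C^2_S(x_0)=M_i$ is sealed, as in Example 1. Since $\alpha\ge3$, it is an $\alpha$-region, and its condition says that $x_i\in S$. No other region in $B$ has ordinary arguments. ∎

A *read-out* for a copy of $\Gamma$ consists of new ordinary arguments $d_0,d_1,o_0,o_1,o_2,\dots$ with
$$u_i\rightarrowtail d_i,\qquad x_i\rightarrowtail d_i,\qquad d_i\rightarrowtail o_0,\qquad o_j\rightarrowtail o_{j+1}.$$
In all our constructions these arguments form singleton SCCs and have no other attackers. Suppose $S$ is correct on them. If $S$ is crossed, it attacks both $d_i$, so it contains exactly the $o_j$ with $j$ even. If $S$ is parallel, it contains one $d_i$, so it contains exactly the $o_j$ with $j$ odd.

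**Theorem 2.** *There is a computably finitary AF $\mathcal P$, with in-degrees at most $5$ and out-degrees at most $6$, such that $\mathit{stg}^{[\alpha]}(\mathcal P)=\emptyset$ for every depth $\alpha\ge3$. At these depths, finitary directionality also fails.*

*Proof.* Take disjoint blocks $B_n$, for $n\in\mathbb N$, each with a read-out, and mark their arguments with the superscript $n$. Add the attacks
$$o^{\,n+k+1}_{2k}\rightarrowtail w^n_k\qquad(n,k\in\mathbb N).$$
Each read-out argument attacks at most one rung. The largest in-degree is that of the $r_i^n$, and the largest out-degree is that of the $x_i^n$. The added attacks strictly decrease the superscript, so the SCCs are the blocks and the singletons of read-out arguments.

Suppose $S\in\mathit{stg}^{[\alpha]}(\mathcal P)$. By Lemma 2, $S$ is crossed or parallel on each block. The rung $w^n_k$ is attacked by $S$ iff $S$ is crossed on $B_{n+k+1}$. Applying Lemma 2 again,
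$$S\text{ is parallel on }B_n\iff S\text{ is parallel on no }B_m\text{ with }m>n.$$
If $S$ is parallel on no block, this fails for $n=0$. If $S$ is parallel on $B_n$, then it is parallel on no later block, and the equivalence fails for $n+1$. So $S$ does not exist.

Finally, add an isolated ordinary argument $y$ to $\mathcal P$. By Lemma 1(2), the resulting AF still has no extension, whereas its restriction to the unattacked set $\{y\}$ has one. ∎

### 5.2 Two rounds are safe

At depth $2$, we must find a *stg1.5* extension of $E=X\setminus D_S(X)$ inside each SCC $X$. Whether a given argument lies in $E$ depends on finitely much of $S$. Whether two arguments lie in the same component of $E$ may depend on infinitely much of $S$, as ladders show. Moreover, the order on the SCCs may be ill-founded, so we cannot determine $E$ first and treat $X$ afterwards.

We handle this by guessing how far one must look to see the components of $E$. Lemma 3 shows that infinitely many right guesses suffice. Lemma 4 shows that wrong guesses do no harm. Lemma 5 lets us make infinitely many right guesses in all SCCs simultaneously.

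Fix a finitary $\mathcal F$ and $X\in\operatorname{SCC}(\mathcal F)$. Since $X$ is countable, there are finite sets $X_0\subseteq X_1\subseteq\cdots$ with union $X$ such that
$$X\cap X_n^-\subseteq X_{n+1}.$$
For $E\subseteq X$, put $E_n=E\cap X_n$.

**Definition 4.** A *test* is a pair $(n,t)$ of natural numbers with $n<t$. The *tests of* a set $p\subseteq\mathbb N$ are the pairs of consecutive elements of $p$.

A conflict-free $T\subseteq E$ *fails* $(n,t)$ over $E$ if there are $Y\in\operatorname{SCC}(\mathcal F{\restriction}E_t)$ and a conflict-free $T'\subseteq Y\setminus D_T(Y)$ such that
$$T^\oplus\cap Z\subsetneq (T')^\oplus\cap Z,\qquad\text{where }Z=(Y\cap X_n)\setminus D_T(Y).$$
Otherwise $T$ *passes* the test.

The test is *accurate* for $E$ if $t\ge n+2$ and any two elements of $E_{n+2}$ in the same SCC of $\mathcal F{\restriction}E$ are in the same SCC of $\mathcal F{\restriction}E_t$.

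Whether $T$ passes $(n,t)$ depends only on $E\cap X_t$ and $T\cap X_{t+1}$. For fixed $E$ and $n$, the test $(n,t)$ is accurate for all sufficiently large $t$.

**Lemma 3.** *If a conflict-free $T\subseteq E$ passes accurate tests $(n,t)$ with $n$ arbitrarily large, then $T$ is a stg1.5 extension of $\mathcal F{\restriction}E$.*

*Proof.* Let $W\in\operatorname{SCC}(\mathcal F{\restriction}E)$ and put $W^\circ=W\setminus D_T(W)$. Then $T\cap W\subseteq W^\circ$, and $T$ and $T\cap W$ have the same range on $W^\circ$. Suppose that some conflict-free $T''\subseteq W^\circ$ satisfies
$$T^\oplus\cap W^\circ\subsetneq(T'')^\oplus\cap W^\circ.$$
Choose $a$ in the difference, and an accurate test $(n,t)$ passed by $T$ with $a\in X_n$. Let $Y$ be the SCC of $a$ in $\mathcal F{\restriction}E_t$.

By accuracy, $Y\cap X_{n+2}=W\cap X_{n+2}$. Every member of $T$ attacking $X_{n+1}$ lies in $X_{n+2}$, so
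$$(Y\setminus D_T(Y))\cap X_{n+1}=W^\circ\cap X_{n+1}.$$
Thus the set $Z$ of Definition 4 is $W^\circ\cap X_n$, and $T'=T''\cap X_{n+1}$ is contained in $Y\setminus D_T(Y)$. The sets $T'$ and $T''$ have the same range on $X_n$. Since $a\in Z$, it follows that $T$ fails the test, a contradiction. ∎

**Lemma 4.** *For every $E\subseteq X$ and $p\subseteq\mathbb N$, some conflict-free $T\subseteq E$ passes all tests of $p$ over $E$.*

*Proof.* By compactness of $2^E$, we may assume that $p=\{n_0<\dots<n_k\}$ with $k\ge1$. Put $V_j=E_{n_j}$ and $V_{-1}=\emptyset$. Every attacker of $V_{j-1}$ in $E$ lies in $V_j$.

For $j=1,\dots,k$, we define a linear order $\prec_j$ on $V_{j-1}$. First list the SCCs of the finite AF $\mathcal F{\restriction}V_j$ so that attacks between distinct components go forward. Then:

- elements in different components are ordered according to this list;
- within one component, the elements of $V_{j-2}$ come first, ordered by $\prec_{j-1}$, and the others follow in any order.

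**Claim.** *Let $1\le i\le j\le k$, let $Y\in\operatorname{SCC}(\mathcal F{\restriction}V_i)$, and let $a\in Y\cap V_{i-1}$. Suppose that $b\in V_{j-1}\setminus(Y\cap V_{i-1})$ is reached from $Y$ by a path in $E$ of length $0$, $1$, or $2$. Then $a\prec_j b$.*

We prove this by induction on $j$. The middle vertex of the path, if there is one, attacks $b$. So the whole path lies in $V_j$, and $a$ reaches $b$ in $\mathcal F{\restriction}V_j$. If they are in different components there, then $a\prec_j b$.

Suppose they are in the same component. Then $j>i$, since otherwise $b\in Y\cap V_{i-1}$. Hence $a\in V_{j-2}$. If $b\notin V_{j-2}$, then $a\prec_j b$ by definition. If $b\in V_{j-2}$, then $a\prec_{j-1}b$ by induction, and again $a\prec_j b$. This proves the claim.

Compare subsets of the finite set $V_{k-1}$ lexicographically: the greater of two sets is the one containing the $\prec_k$-first element on which they differ. Choose a conflict-free $T\subseteq E$ for which $T^\oplus\cap V_{k-1}$ is greatest.

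Suppose that $T$ fails $(n_{i-1},n_i)$, with $Y,T',Z$ as in Definition 4. Put
$$T^*=T'\cup\big(T\setminus(Y\cup(T')^+)\big).$$
This set is conflict-free, because $T'$ avoids $D_T(Y)$. Fix $a\in Z\cap(T')^\oplus$ with $a\notin T^\oplus$.

Consider any $b\in V_{k-1}$ in the range of $T$ but not of $T^*$. Each member of $T\setminus T^*$ lies in $Y$ or is attacked from $Y$. So $b$ is reached from $Y$ by a path in $E$ of length at most $2$.

We check that $b\notin Y\cap V_{i-1}$. First, $b\notin Z$, because $T^\oplus\cap Z\subseteq(T')^\oplus$. If instead $b\in D_T(Y)\cap V_{i-1}$, then some $c\in T\setminus Y$ attacks $b$, and $c\in V_i$. Since $Y$ is an SCC of $\mathcal F{\restriction}V_i$ and $c\notin Y$, no member of $Y$ attacks $c$. Thus $c\in T^*$, contrary to the choice of $b$.

By the claim, $a\prec_k b$. So the range of $T^*$ gains $a$ and loses only later elements of $V_{k-1}$. This contradicts the choice of $T$. ∎

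The next lemma is purely topological. It concerns choices indexed by a linear order that may be ill-founded. Compactness is a familiar tool for such choices, for instance in games with an infinite past [3]. Here we need, in addition, that each parameter be generic relative to everything before it. The passage to a minimal closed set adapts the classical construction of irreducible maps (see Gleason [10]).

Let $I$ be a countable linear order, and let $P_i,Q_i$, for $i\in I$, be non-empty compact metrizable spaces. Put $\Omega=\prod_{i\in I}(P_i\times Q_i)$. For $\xi=(p_i,q_i)_{i\in I}\in\Omega$, write $\xi_{<i}\in\Omega_{<i}$ for its restriction to the indices below $i$.

**Lemma 5.** *Suppose that, for each $i\in I$:*

- *$K_i\subseteq\Omega_{<i}\times P_i\times Q_i$ is closed, and for all $(\zeta,p)$ there is $q$ with $(\zeta,p,q)\in K_i$;*
- *$G_i\subseteq\Omega_{<i}\times P_i$ is Borel, and for all $\zeta$ the set $\{p:(\zeta,p)\in G_i\}$ is comeager.*

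*Then some $\xi\in\Omega$ satisfies $(\xi_{<i},p_i,q_i)\in K_i$ and $(\xi_{<i},p_i)\in G_i$ for all $i$.*

*Proof.* Write $\rho_i(\xi)=\xi_{<i}$ and $\pi_i(\xi)=(\xi_{<i},p_i)$. Let $K$ be the closed set of points meeting all the constraints $K_i$. Call a non-empty closed $R\subseteq K$ *free* if
$$\pi_i[R]=\rho_i[R]\times P_i\quad\text{for all }i.$$

*The set $K$ is free.* Starting from any point, we can meet finitely many constraints by resetting the corresponding $q_j$ in increasing order of $j$. So $K\ne\emptyset$ by compactness. Now let $\xi\in K$ and $p\in P_i$. Apply the same argument to the constraints with $j\ge i$, within the compact set $\pi_i^{-1}\{(\xi_{<i},p)\}$, on which the earlier constraints already hold. This gives $(\xi_{<i},p)\in\pi_i[K]$.

Continuous images commute with intersections of chains of compact sets. Hence the intersection of a chain of free sets is free. By Zorn's lemma, there is a minimal free set $R$.

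*If $L$ is closed and nowhere dense in $\pi_i[R]$, then $R\cap\pi_i^{-1}[L]$ is nowhere dense in $R$.* To see this, put $V=R\setminus\pi_i^{-1}[L]$ and let $R'$ be its closure. By compactness, projections commute with closure, so
$$\pi_i[R']=\overline{\pi_i[R]\setminus L}=\pi_i[R].$$
In particular, $R'\ne\emptyset$.

For $j\le i$, both $\pi_j$ and $\rho_j$ factor through $\pi_i$, so $R'$ satisfies the freeness equation at $j$. For $j>i$, whether a point of $R$ belongs to $V$ depends only on its image under $\rho_j$. Freeness of $R$ therefore gives $\pi_j[V]=\rho_j[V]\times P_j$, and taking closures gives the equation for $R'$. So $R'$ is free, and $R'=R$ by minimality. Thus $V$ is open and dense in $R$, as required.

By the Kuratowski–Ulam theorem, $G_i\cap\pi_i[R]$ is comeager in $\pi_i[R]=\rho_i[R]\times P_i$. By what we just proved, $R\cap\pi_i^{-1}[G_i]$ is comeager in $R$. Since $I$ is countable, Baire's theorem gives a point in all these sets. ∎

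**Theorem 3.** *The semantics $\mathit{stg}^{[2]}$ satisfies finitary existence and finitary directionality.*

*Proof.* Let $\mathcal F$ be finitary and $U$ unattacked. By Lemma 1(2), every extension of $\mathcal F$ restricts to an extension of $\mathcal F{\restriction}U$. Conversely, given $S_0\in\mathit{stg}^{[2]}(\mathcal F{\restriction}U)$, we find $S\in\mathit{stg}^{[2]}(\mathcal F)$ with $S\cap U=S_0$. Existence is the case $U=\emptyset$.

First suppose that $A_{\mathcal F}\setminus U$ is countable. Let $I$ be the set of SCCs outside $U$. Order $I$ linearly, extending the reachability order, so that attacks between distinct components go forward. For each $X\in I$, fix sets $X_n$ as above, and put $P_X=2^{\mathbb N}$ and $Q_X=2^X$.

A point $\xi=(p_X,T_X)_{X\in I}$ determines
$$S=S_0\cup\bigcup_{X\in I}T_X,\qquad E^X=X\setminus D_S(X).$$
Since $\mathcal F$ is finitary, $E^X$ is a continuous function of $\xi_{<X}$. Define the following conditions:

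- $K_X$: the set $T_X$ is a conflict-free subset of $E^X$ passing all tests of $p_X$ over $E^X$;
- $G_X$: infinitely many tests of $p_X$ are accurate for $E^X$.

A violation of $K_X$ is witnessed by finitely many bits, so $K_X$ is closed. Lemma 4 supplies a suitable $T_X$ for every $(\xi_{<X},p_X)$.

The set $G_X$ is Borel, since its definition quantifies only over numbers, arguments of $X$, and finite paths. Fix $\xi_{<X}$ and $m\in\mathbb N$. The sets $p$ having an accurate test $(n,t)$ with $n\ge m$ form an open subset of $2^{\mathbb N}$. This subset is dense: after any finite initial segment, we can add a large $n$ and then a sufficiently large $t$. So the sections of $G_X$ are comeager.

Take $\xi$ from Lemma 5. The resulting $S$ is conflict-free, because $U$ is unattacked and each $T_X$ is conflict-free and avoids $D_S(X)$. By Lemma 3, $T_X$ is a *stg1.5* extension of $\mathcal F{\restriction}E^X$. The $2$-regions of $S$ inside $X$ are exactly the non-empty sets $Y\setminus D_{T_X}(Y)$ with $Y\in\operatorname{SCC}(\mathcal F{\restriction}E^X)$. Hence $S$ is correct on every $X\in I$. It is correct on the SCCs inside $U$ because $S_0$ is.

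For the general case, consider the pairs $(V,S)$ such that $V\supseteq U$ is unattacked, $S\in\mathit{stg}^{[2]}(\mathcal F{\restriction}V)$, and $S\cap U=S_0$. Put $(V,S)\le(V',S')$ if $V\subseteq V'$ and $S'\cap V=S$. By Lemma 1(2), the union of a non-empty chain of such pairs is again such a pair. Take a maximal pair $(V,S)$.

If some $a$ lay outside $V$, we could add to $V$ a countable unattacked set containing $a$ and apply the countable case. This contradicts maximality, so $V=A_{\mathcal F}$. ∎

The models of a propositional theory, with or without auxiliary variables, project to a closed subset of $2^{A_{\mathcal F}}$. The next result, proved in Appendix A, shows that one such theory cannot in general handle all choices of $S_0$ in Theorem 3.

**Proposition 2.** *There are a finitary $\mathcal F$ and an unattacked $U$, with $\mathcal F{\restriction}U$ a disjoint union of $2$-cycles, such that no closed set $K\subseteq2^{A_{\mathcal F}}$ of $\mathit{stg}^{[2]}$ extensions satisfies $\{S\cap U:S\in K\}=\mathit{stg}^{[2]}(\mathcal F{\restriction}U)$.*

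### 5.3 Deciding existence beyond the threshold

Although existence fails at every depth from $3$ on, the full transfinite recursion is strictly harder than any computable truncation of it. The proof is in Appendix B.

**Theorem 4.** *On computably finitary AFs, $\mathrm{Exist}_{\mathit{stg}^{[\alpha]}}$ is $\Sigma^1_1$-complete for each computable ordinal $\alpha\ge3$, and $\mathrm{Exist}_{\mathit{tfstg2}}$ is $\Sigma^1_2$-complete.*

## 6 Discussion

Among the semantics obtained by truncating *tfstg2*, depth $2$ is the only one that satisfies finitary existence and directionality and also accepts everything defended by the unattacked arguments. The proofs indicate why the boundary lies there. At depth $2$, finding a long path can only merge the components being tested, and a single priority order accommodates all the successive mergers (Lemma 4). At depth $3$, a merger can cancel a later deletion and so reverse the outcome of a finite switch (Lemma 2).

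Two questions remain. Our counterexample makes heavy use of self-attacks, and we do not know the threshold for finitary AFs without them. Also, the proof of Theorem 3 is not effective. We do not know whether every computably finitary AF has an arithmetical $\mathit{stg}^{[2]}$ extension.

## Appendix A. Details of Section 5.2

*Proof of Proposition 2.* For $i\in\mathbb N$, let the *cell* $H_i$ consist of four ordinary arguments $a_i^0,a_i^1,b_i^0,b_i^1$, each attacking the other three, and two self-attacking arguments $z_i^0,z_i^1$. For $j\in\{0,1\}$, add
$$a_i^j\rightarrowtail z_i^j\rightarrowtail a_i^j,\qquad b_{i+1}^j\rightarrowtail z_i^j.$$
Add a ladder $L_i$ from $\{z_i^0\}$ to $z_{i+1}^0$ with new self-attacking rungs $w_{i,k}$. For each rung, add ordinary arguments $v_{i,k},v'_{i,k}$ attacking each other, with $v_{i,k}\rightarrowtail w_{i,k}$.

Let $U$ consist of all the $v_{i,k}$ and $v'_{i,k}$. The remaining arguments form one SCC. An extension of $\mathcal F{\restriction}U$ selects one argument from each pair. We identify it with the set $J\subseteq\mathbb N^2$ of indices of the rungs it does not attack.

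Let $S\in\mathit{stg}^{[2]}(\mathcal F)$. Say that $S$ is *local at $i$* if it contains $a_i^0$ or $a_i^1$. We make two observations.

**(a)** *If $S$ attacks all rungs of $L_i$ and, when $i>0$, of $L_{i-1}$, then $S$ is local at $i$.* In this case $H_i$ is a component after the first deletion. The set $D_S(H_i)$ contains at most one of $z_i^0,z_i^1$ and nothing else. If $z_i^j$ remains, then on this $2$-region $\{a_i^j\}$ has strictly larger range than either $\{b_i^0\}$ or $\{b_i^1\}$.

**(b)** *If every ladder has a rung not attacked by $S$, then $S$ is not local at every $i$.* In this case all cells lie in one $2$-region. If $S$ contained $a_i^{j_i}$ for each $i$, then
$$\{a_0^{1-j_0}\}\cup\{b_{i+1}^{j_i}:i\in\mathbb N\}$$
would be conflict-free and would have strictly larger range on that region.

Suppose now that a closed set $K$ of extensions realizes every $J$. We construct sets $J_n=\{(i,k_i):i<n\}$ and decreasing clopen sets $O_n\ni J_n$, such that every $S\in K$ whose restriction to $U$ lies in $O_n$ is local at $0,\dots,n+1$.

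For each $i$, the restrictions to $U$ of the members of $K$ that are not local at $i$ form a compact set. By (a), these sets miss $J_0=\emptyset$ for $i=0,1$, and the set for $i=n+1$ misses $J_n$. This lets us choose $O_n$. We then take $k_n$ large enough that $J_{n+1}\in O_n$.

The limit $J=\bigcup_nJ_n$ belongs to every $O_n$. A member of $K$ realizing $J$ is therefore local everywhere, contradicting (b). ∎

## Appendix B. Details of Section 5.3

*Proof of Theorem 4.*

**Upper bounds.** In a finitary AF, the condition $b\in T^\oplus$ is clopen in $T$. By compactness, a conflict-free $T$ fails to be a stage extension iff there is $a\notin T^\oplus$ such that every finite subset of $T^\oplus\cup\{a\}$ lies in the range of a finite conflict-free set. So the stage condition on a region is arithmetical in $S$ and that region.

Along a well-order of type $\alpha+1$ on a subset of $\mathbb N$, the sequence of relations
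$$\{(a,b):b\in N_S^\beta(a)\}\qquad(\beta\le\alpha)$$
is the unique solution of a condition arithmetical in $S$ and the order. For computable $\alpha$, fix a computable order. Quantifying existentially over $S$ and the sequence gives a $\Sigma^1_1$ definition of existence.

For depth $\infty$, the sequence stabilizes at a countable ordinal. We quantify existentially over the well-order too, and require the last two relations to coincide. Being a well-order is $\Pi^1_1$, so this gives a $\Sigma^1_2$ definition.

**Two devices.** The *input layer* has pairs of mutually attacking ordinary arguments $v_m^0,v_m^1$, for $m\in\mathbb N$. For each binary string $\eta$, it also has an ordinary argument $y_\eta$, attacked by $v_m^{1-\eta(m)}$ for all $m<|\eta|$. A set is correct on this layer iff, for some $z\in2^{\mathbb N}$, its members there are exactly the $v_m^{z(m)}$ and the $y_{z\restriction k}$. We then say that it *selects* $z$.

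To *require* an argument $c$, add a fresh copy of the AF $\mathcal P$ from Theorem 2 and let $c$ attack all of it. If a conflict-free $S$ contains $c$, the whole copy is deleted and imposes no condition. If $c\notin S$, then by Lemma 1(2) and Theorem 2, $S$ is incorrect on some SCC of the copy at each depth $\alpha\ge3$.

**$\Sigma^1_1$-hardness.** Every $\Sigma^1_1$ set has the form
$$\{e:\exists z\in2^{\mathbb N}\ \forall n\ \exists k\ \theta(e,n,z{\restriction}k)\}$$
with $\theta$ computable. Given $e$, take the input layer and blocks $B_n$ with read-outs. Let $y_\eta\rightarrowtail w_k^n$ whenever $|\eta|=k$ and $\theta(e,n,\eta)$ fails. Require each $o_0^n$. This AF is computably finitary, uniformly in $e$.

If $S$ selects $z$, then some rung of $B_n$ is not attacked by $S$ iff $\exists k\,\theta(e,n,z{\restriction}k)$. The requirements say that $S$ is crossed on every block. By Lemma 2, there is an extension selecting $z$ iff $\forall n\,\exists k\,\theta(e,n,z{\restriction}k)$.

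**$\Sigma^1_2$-hardness.** We now work at depth $\infty$. Every $\Sigma^1_2$ set has the form
$$\{e:\exists z\in2^{\mathbb N}\ \neg\Phi(e,z)\},\qquad\text{where}\quad\Phi(e,z)\iff\exists\pi\in\mathbb N^{\mathbb N}\ \forall k\ \theta(e,\pi{\restriction}k,z{\restriction}k)$$
and $\theta$ is computable. Build a strongly connected set $X$ from a copy of $\Gamma$ by adding, for every $\tau\in\mathbb N^{<\mathbb N}$:

- a self-attacking argument $w_\tau$ and an ordinary argument $c_\tau$, with $c_\tau\rightarrowtail w_\tau$;
- a ladder from $\{w_\tau\}$ to $c_\tau$ whose rungs are the $w_{\tau^\frown k}$, for $k\in\mathbb N$.

Let $s_0$ and $s_1$ attack $w_\emptyset$, and let $w_\emptyset\rightarrowtail u_0$.

Add the input layer, and let $y_\eta\rightarrowtail w_\tau$ whenever $|\eta|=|\tau|$ and $\theta(e,\tau,\eta)$ fails. Add a read-out for $\Gamma$ and require $o_1$. The resulting AF is computably finitary, uniformly in $e$, and $X$ is one of its SCCs.

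Each $c_\tau$ conflicts only with self-attacking arguments, so it lies in every extension by Proposition 1. Fix a conflict-free $S$ that selects $z$ and contains all the $c_\tau$.

*If $w_\emptyset$ lies in a sealed set $C$, then $\Phi(e,z)$ holds.* Indeed, $C\subseteq X$. Suppose $w_\tau\in C$. The argument $y_{z\restriction|\tau|}\in S\setminus C$ cannot attack $w_\tau$, so $\theta(e,\tau,z{\restriction}|\tau|)$ holds. Also $c_\tau\in C$, since $c_\tau\in S$ attacks $w_\tau$. Any path from $w_\tau$ to $c_\tau$ passes through a rung $w_{\tau^\frown k}$, so $C$ contains such a rung. Iterating from the empty string produces a witness $\pi$.

*If $\Phi(e,z)$ holds, then $\Gamma$ lies in a sealed set.* Let $\pi$ be a witness. Take $\Gamma$ and, for each $\tau=\pi{\restriction}n$, the arguments $w_\tau$ and $c_\tau$ together with the $g_k,h_k$, $k\le\pi(n)$, from the ladder of $\tau$. This set is strongly connected and contains every member of $S$ that attacks it.

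We can now decide when $S$ is correct on $X$. In a region inside $X$ containing no ordinary argument of $\Gamma$, the set $S$ contains every ordinary argument, so the stage condition holds. For the other regions we use Lemma 1(4).

Suppose $\Phi(e,z)$ holds. Then $\Gamma$ lies in one region $C$. The naive extensions of $\mathcal F{\restriction}C$ consist of all the $c_\tau\in C$ together with a naive extension of $\Gamma$. The ranges of these two parts on $C$ lie outside and inside $\Gamma$, respectively. So $S$ is correct on $X$ iff it is crossed.

Suppose $\Phi(e,z)$ fails. Then no region contains $w_\emptyset$. Every path leaving $\Gamma$ within $X$ passes through $w_\emptyset$, so each region meeting $\Gamma$ lies within an SCC of $\Gamma$. Hence $\{u_0,u_1\}$ is a region, and correctness requires exactly one $u_i\in S$. The largest sealed set containing $x_0$ is then $M_i$. So $S$ is correct on $X$ iff it is parallel.

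The requirement on $o_1$ allows only the parallel case. Thus there is an extension selecting $z$ iff $\Phi(e,z)$ fails, which completes the reduction. ∎
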